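# How Far Collapse Regularization Goes: A Sharp Threshold and an Impossibility Theorem for Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Modularity Networks (DMoN) add a penalty on cluster sizes to modularity in order to keep training away from bad local minima. The guarantees proved for this penalty do not address local minima. Can a size penalty actually remove them?

We answer this for the population loss of degree-corrected block models with $k$ communities of equal size and volume. In the symmetric model with signal $\gamma\in(0,1]$ and equal expected degrees, the DMoN penalty with weight $\rho$ removes all spurious local minima if and only if
$$\rho\ge\gamma\,(1-2/k)\sqrt{1+2\lfloor k/2\rfloor/k}.$$
Arbitrarily small degree variation can destroy this guarantee. For every $k\ge3$, every $\varepsilon>0$ and every lower semicontinuous symmetric convex size penalty, we construct a model with degree parameters within $1\pm\varepsilon$ that has a local minimum treating $k-1$ of the $k$ communities identically. The number $k-1$ is best possible. In contrast, penalizing cluster volumes with weight 7 removes all spurious local minima in every assortative model of this class. For continuous penalties, both the barriers and their absence carry over to sampled graphs of diverging average degree.

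## 1 Introduction

Graph neural networks can cluster a graph without labels by descending a differentiable clustering objective. DMoN (Tsitsulin et al., 2023) uses soft modularity together with *collapse regularization*, a multiple of the Euclidean norm of the vector of cluster sizes.

Tsitsulin et al. support this penalty with two theorems. The first says that any assignment of positive modularity has smaller loss than the one-cluster assignment. The second says that the global optimum is consistent in assortative degree-corrected block models with equal community sizes. The penalty, however, was introduced to help a local optimizer. The natural improvement of both theorems is therefore that every *local* minimum recovers the communities.

We determine how much of this improvement is true, for fixed $k$ and in the limit of large average degree. Our contributions are:

- **A sharp threshold.** For the symmetric model with equal degrees, we list all local minima at every weight. The published weight $\rho=1$ removes the spurious ones at all signal strengths exactly when $k\le7$.
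- **An impossibility theorem.** For $k\ge3$, every size penalty in a class containing all lower semicontinuous symmetric convex ones fails on some model with nearly equal degrees. That model satisfies the hypotheses of the DMoN consistency theorem, yet has a local minimum of accuracy at most $2/k$. With sufficiently uneven degrees, a single model defeats all penalties that are minimized at equal sizes.
- **A repair.** Counting edge endpoints instead of nodes restores the sharp threshold for all finitely supported degree distributions. Weight 7 works for every assortative model with equal community sizes and volumes.

## 2 Related Work

**Consistency.** Bickel and Chen (2009) and Zhao et al. (2012) study global optima of modularity by reducing it to a function of a confusion matrix. The DMoN consistency theorem rests on this reduction, and so does our Section 5.

**Landscapes.** The closest work is that of Bhamidi et al. (2026). They prove an overlap gap property for unregularized modularity in the symmetric block model, using a decoy partition with $k-1$ parts. They point out that the imbalance of the decoy matters to their argument, and discuss balanced partitions separately.

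Our Theorems 2 and 5 build on such merged decoys, and Theorem 2 finds the exact penalty at which the last one disappears. Theorem 4 gives a different obstruction, which persists even under exact balance. Other studies of bad optima include Good et al. (2010) for modularity, Sarkar et al. (2019) for mean-field inference, and Coja-Oghlan et al. (2024) for the block model posterior.

**Balance terms.** Silva et al. (2026) give algorithms for size-constrained modularity. Balancing volumes instead of sizes is the idea behind normalized cuts (Shi and Malik, 2000). A penalty on the squared norm of the volumes amounts to raising the resolution parameter (Reichardt and Bornholdt, 2006; Boyd et al., 2017). What we add about volume penalties is the guarantee on local minima.

| Penalty | Equal degrees | Unequal degrees |
|---|---|---|
| None | traps (Bhamidi et al.) | traps |
| DMoN penalty on sizes | no traps iff $\rho\ge\gamma\rho_k$ | for every $\rho$, traps in some model |
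| Exactly equal sizes | no traps | traps in some model |
| DMoN penalty on volumes | no traps iff $\rho\ge\gamma\rho_k$ | no traps iff $\rho\ge\gamma\rho_k$ |

*Table 1: The population landscape of the symmetric model for $k\ge3$. The constant $\rho_k$ is given in Theorem 2.*

## 3 Preliminaries

Let $\Delta_k$ be the probability simplex, with vertices $e_1,\dots,e_k$. Norms are Euclidean or Frobenius. For a vector $u$, write $u(S)=\sum_{r\in S}u_r$.

### 3.1 Regularized Modularity

A graph has $n$ nodes, $m$ edges, adjacency matrix $A$ and degree vector $\mathbf d$. A soft assignment is a matrix $C$ with $n$ rows in $\Delta_k$. Given a function $R$ on $k\Delta_k$, the loss is
$$\mathcal L_n(C)=-\frac1{2m}\operatorname{Tr}\Big(C^\top\big(A-\tfrac{\mathbf d\mathbf d^\top}{2m}\big)C\Big)+R\Big(\frac kn C^\top\mathbf 1\Big).$$
DMoN is the case $\rho=1$ of
$$R_\rho(t)=\rho\big(\|t\|/\sqrt k-1\big),\qquad\rho\ge0.$$
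The *volume loss* uses the penalty $R_\rho(kC^\top\mathbf d/2m)$ instead.

Call $R:k\Delta_k\to(-\infty,\infty]$ **admissible** if it is lower semicontinuous, finite somewhere, and does not charge for opening an empty cluster:
$$R\big(t+\delta(e_r-e_i)\big)\le R(t)\quad\text{for all small }\delta>0\text{ whenever }t_r=0<t_i.\tag{1}$$
Every symmetric convex function satisfies (1), because the new point lies between $t$ and a permutation of $t$. Examples are $R_\rho$, negative entropy, and the hard constraint $t=\mathbf 1$.

### 3.2 Block Models and the Population Loss

Each node independently receives a uniform block $a\in[k]$, and then one of finitely many classes $(a,j)$ with probability $\pi_{aj}>0$. The class has a degree parameter $\theta_{aj}>0$, and $\sum_j\pi_{aj}\theta_{aj}=1$. Nodes of classes $(a,j)$ and $(a',j')$ are joined independently with probability $\lambda_n\theta_{aj}\theta_{a'j'}P_{aa'}/n\le1$. Only $\lambda_n$ depends on $n$, and $\lambda_n\to\infty$.

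The matrix $P$ is symmetric and nonnegative with row sums $k$, so all blocks have the same expected volume. We assume
$$w_{aa'}:=1-P_{aa'}>0\qquad(a\ne a').$$
This is the assortativity condition of Zhao et al. (2012, Theorem 3.1), so all our models meet the hypotheses of the DMoN consistency theorem. The model is **symmetric** with signal $\gamma\in(0,1]$ if every $w_{aa'}$ equals $\gamma$.

A population assignment $x$ gives each class a vector $x_{aj}\in\Delta_k$. Let $\mathcal X$ be the polytope of such assignments, and put
$$N_a=\sum_j\pi_{aj}x_{aj},\qquad X_a=\sum_j\pi_{aj}\theta_{aj}x_{aj},\qquad t=\sum_aN_a,\qquad s=\sum_aX_a.$$
The vectors $N_a,X_a\in\Delta_k$ record where block $a$ sends its nodes and its volume. The cluster sizes are $t$ and the cluster volumes are $s$. Population modularity is
$$Q(X)=\frac1{k^2}\sum_{a<a'}w_{aa'}\|X_a-X_{a'}\|^2.$$
In the symmetric model this becomes
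$$Q(X)=\frac\gamma k\Big(\|X\|^2-\frac{\|s\|^2}k\Big).\tag{2}$$
The population losses are
$$\ell_R(x)=-Q(X)+R(t),\qquad \ell^{\rm vol}_\rho(x)=-Q(X)+R_\rho(s).$$
Section 5 shows that, for continuous penalties, they are uniform limits of the sampled losses. If all degree parameters equal 1, then $s=t$ and $\ell^{\rm vol}_\rho$ is the DMoN loss with weight $\rho$.

### 3.3 Traps

An assignment is **planted** if $X$ is a permutation matrix. The planted assignments are exactly the maximizers of $Q$. They are therefore the global minima whenever the penalty is minimized at $\mathbf 1$. Any other local minimum of finite loss is **spurious**. The **accuracy** of $x$ is $\max_\tau k^{-1}\sum_aN_{a\tau(a)}$, the maximum being over permutations $\tau$.

A **trap** of a loss $\ell$ is a relatively open set $\mathcal U\subset\mathcal X$ whose closure contains no planted assignment and whose **depth**
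$$h=\min_{\partial\mathcal U}\ell-\inf_{\mathcal U}\ell$$
is positive. Every trap contains a spurious local minimum. Conversely, a small ball around a strict spurious local minimum is a trap.

## 4 Theoretical Results

We proceed in three steps.

1. We find the weight that collapse regularization needs when degrees are equal.
2. We show that no weight, and no other admissible size penalty, suffices once degrees may vary.
3. We show that a volume penalty does suffice.

### 4.1 Collapse regularization with equal degrees

We work with $\ell^{\rm vol}_\rho$, which includes DMoN with equal degrees and depends only on $X$. Any segment from $X$ to a row-stochastic matrix $X'$ lifts to $\mathcal X$: move each $x_{aj}$ towards $X'_a$. So a local minimum in $\mathcal X$ is a local minimum along every such segment, which is all that we use.

The *support graph* of $X$ joins block $a$ to cluster $r$ when $X_{ar}>0$. The next lemma starts from the standard cycle argument for transportation polytopes.

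**Lemma 1.** *At a spurious local minimum of $\ell^{\rm vol}_\rho$, the support graph is a forest, and some pair $(a,r)$ satisfies $0<X_{ar}\le s_r-1$. In particular $s_{\min}<1<s_{\max}$.*

*Proof.* Suppose there is a cycle, and let $H$ have alternating entries $\pm1$ along it. The rows and columns of $H$ sum to zero, so its rows are not all equal and $Q(H)>0$. For small $\delta$, both $X\pm\delta H$ are feasible and have volumes $s$. Their average modularity is $Q(X)+\delta^2Q(H)$, a contradiction.

Some component has at least two blocks and at least as many blocks as clusters. Otherwise no component would have more blocks than clusters. Since both totals are $k$, each component would then consist of one block and one cluster, and $X$ would be a permutation matrix.

If this component has $B$ blocks, it has at most $2B-1$ edges. Some block in it is therefore a leaf, and lies wholly in one cluster $r$. By connectivity $r$ meets another block $a$, and $0<X_{ar}\le s_r-1$. ∎

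The cycle move preserves $s$. With equal degrees, the same proof thus excludes spurious local minima under the hard constraint $t=\mathbf 1$.

**Theorem 2.** *In the symmetric model, the spurious local minima of $\ell^{\rm vol}_\rho$ are exactly the assignments for which $X$ has entries in $\{0,1\}$, $s_{\max}\ge2$, and*
$$\rho<\frac{2\gamma\|s\|}{\sqrt k}\Big(\frac1{s_{\max}}-\frac1k\Big).\tag{3}$$
*All of them are strict. There are none if and only if $\rho\ge\gamma\rho_k$, where*
$$\rho_k=\Big(1-\frac2k\Big)\sqrt{1+\frac{2\lfloor k/2\rfloor}{k}}.$$
*When all degree parameters equal 1, these statements apply to the DMoN loss with weight $\rho$.*

*Proof.* Put
$$\beta=\frac1k+\frac{\rho\sqrt k}{2\gamma\|s\|}.$$
We have $\|s+v\|\le\|s\|+(2\langle s,v\rangle+\|v\|^2)/(2\|s\|)$. Together with (2), this shows that a perturbation $H$ of $X$ changes the loss by at most
$$-\frac\gamma k\Big[2\sum_{a,r}(X_{ar}-\beta s_r)H_{ar}+\|H\|^2-\beta\|H^\top\mathbf 1\|^2\Big],\tag{4}$$
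with equality to first order. Hence, at a local minimum, block $a$ uses only clusters that maximize $X_{ar}-\beta s_r$.

Let $X$ be a spurious local minimum. The pair from Lemma 1 satisfies
$$\beta(s_r-s_{\min})\le X_{ar}\le s_r-1<s_r-s_{\min},$$
so $\beta<1$. Moving volume $\delta$ of one block between two clusters contributes $2(1-\beta)\delta^2>0$ to the quadratic part of the bracket in (4). If a block were split, this move would be feasible in both directions, and one of them would lower the loss. So $X$ has entries in $\{0,1\}$. As it is not a permutation matrix, $s_{\max}\ge2$ and $s_{\min}=0$.

Now take any such zero-one matrix. It corresponds to a unique $x$. If $\beta s_{\max}\ge1$, then (4) shows that moving a little volume from a largest cluster to an empty one lowers the loss. If $\beta s_{\max}<1$, every feasible direction has a positive derivative, and the point is a strict local minimum. The inequality $\beta s_{\max}<1$ is (3).

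It remains to maximize the right side of (3). If $s_{\max}=2$ and $j$ clusters hold two blocks, then $\|s\|^2=k+2j$. The best choice $j=\lfloor k/2\rfloor$ gives $\gamma\rho_k$. If $s_{\max}\ge3$, then $\|s\|^2\le ks_{\max}$ bounds the right side by $\gamma\sqrt{4/3}\,(1-3/k)$. This is smaller, since $\rho_k\ge\sqrt{5/3}\,(1-2/k)$. ∎

We have $\rho_k<1$ for $k\le7$ and $\rho_k>1$ for $k\ge8$, with $\rho_7\approx0.973$, $\rho_8\approx1.061$ and $\rho_k\to\sqrt2$. With 16 communities and 16 clusters, the published loss has traps exactly when $\gamma>4\sqrt2/7\approx0.808$. Thus it is *strong* community structure that overcomes the penalty.

### 4.2 Size penalties with unequal degrees

We first record a local form of the first DMoN theorem. It holds for every admissible penalty.

**Proposition 3.** *In every model of Section 3.2 with $k\ge2$, and for every admissible $R$, each local minimum of $\ell_R$ of finite loss has $Q>0$. That is, the $k$ rows of $X$ are not all equal. If $k=2$ and $R$ is also symmetric and convex, each such local minimum is planted.*

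*Proof.* Suppose all rows are equal. If they use only one cluster, move a little of block 1 to an empty cluster. Otherwise, exchange equal small amounts of blocks 1 and 2 between two used clusters. In both cases $Q$ becomes positive and $R$ does not increase, a contradiction.

For $k=2$ we may therefore assume $X_{11}>X_{21}$. Moving nodes of block 1 into cluster 1 increases $Q$, and so does moving nodes of block 2 into cluster 2. If both moves are available, making both in equal amounts preserves $t$. If only one is available, it goes from the larger cluster to the smaller and does not increase $R$. So at a local minimum neither is available, and the assignment is planted. ∎

Our main theorem shows that this is as far as one can go: $k-1$ of the rows can be equal. Call an assignment **fused** if blocks $1,\dots,k-1$ have the same degree distribution and $x_{1j}=\dots=x_{k-1,j}$ for every $j$. A fused assignment has accuracy at most $2/k$, since the fused blocks together contribute at most 1 to $\sum_aN_{a\tau(a)}$. In the symmetric model, its modularity is at most $2/k$ times the planted value.

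**Theorem 4.** *Let $k\ge3$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$, and let $R$ be admissible. There is a symmetric model with signal $\gamma$, at most $k$ classes per block, and all degree parameters in $(1-\varepsilon,1+\varepsilon)$, with the following property. The loss $\ell_R$ has a nonempty compact set $\mathcal S$ of fused local minima, and the open $\delta$-neighborhood of $\mathcal S$ is a trap for all sufficiently small $\delta>0$.*

Since $R$ need not be smooth or convex, we cannot solve for a stationary point. Instead we find the best fused assignment for a *continuous* degree distribution. It sorts the nodes into clusters by degree. We then replace the degrees within each cluster by their average. The loss stays the same, but any displacement of the fused blocks now has a linear cost, while separating them from each other has only a quadratic benefit.

*Proof.* **Step 1: an auxiliary problem.** Let $\Lambda(z)=z+\varepsilon z(1-z)$. This is the volume of the heaviest $z$-fraction of nodes when degree parameters are uniform on $[1-\varepsilon,1+\varepsilon]$. For $N\in\Delta_k$, let
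$$\mathcal B(N)=\{U\in\mathbb R^k:\ U([k])=1,\ \ U(S)\le\Lambda(N(S))\text{ for all }S\subseteq[k]\}.$$
The function $S\mapsto\Lambda(N(S))$ is submodular because $\Lambda$ is concave. By the greedy theorem of Edmonds (1970), the vertices of $\mathcal B(N)$ are exactly the vectors with $U(S)=\Lambda(N(S))$ for all initial segments $S$ of some ordering of $[k]$. As $\Lambda$ is increasing, $\mathcal B(N)\subseteq\Delta_k$.

Put $\kappa=\gamma(k-1)/k^2$ and minimize
$$F(N,U,Y)=-\kappa\|U-Y\|^2+R\big((k-1)N+Y\big)$$
over $N,Y\in\Delta_k$ and $U\in\mathcal B(N)$. The domain is compact and $F$ is lower semicontinuous. If $R(t)<\infty$, then $F$ is finite at $N=U=Y=t/k$. So a finite minimum $F^*$ is attained. Since $F$ is strictly concave in $U$, every minimizer has $U$ at a vertex of $\mathcal B(N)$.

Choose a minimizer for which the number $J$ of positive entries of $N$ is smallest. List these entries as $\pi_1,\dots,\pi_J$ in the order that defines the vertex $U$. Put $z_0=0$, $z_i=\pi_1+\dots+\pi_i$, and
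$$\theta_i=\frac{\Lambda(z_i)-\Lambda(z_{i-1})}{\pi_i}=\Lambda'(z_i)+\varepsilon\pi_i=\Lambda'(z_{i-1})-\varepsilon\pi_i.\tag{5}$$
Then $1+\varepsilon>\theta_1>\dots>\theta_J>1-\varepsilon$ and $\sum_i\pi_i\theta_i=1$.

Give each of the first $k-1$ blocks the classes $(\pi_i,\theta_i)_{i\le J}$. Give block $k$ a single class with parameter 1. This is the model.

**Step 2: the best fused assignments.** A fused assignment has loss $F(N,U,Y)$, where $N=N_1$, $U=X_1$ and $Y=N_k=X_k$.

Let $\bar\Lambda$ be the piecewise linear interpolant of $\Lambda$ at $z_0,\dots,z_J$. The heaviest $z$-fraction of a fused block has volume $\bar\Lambda(z)$, so
$$U(S)\le\bar\Lambda(N(S))\le\Lambda(N(S)).\tag{6}$$
Every fused assignment is therefore feasible in Step 1 and has loss at least $F^*$. The chosen minimizer is realized by sending each class to its own cluster. Hence the set $\mathcal S$ of fused assignments of loss $F^*$ is nonempty, and it is compact by lower semicontinuity.

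Fix $x\in\mathcal S$, with vectors $N,U,Y$. The vector $U$ is a vertex of $\mathcal B(N)$, so equality holds in (6) for the initial segments of some ordering. Equality on the right forces $N(S)\in\{z_0,\dots,z_J\}$. By the choice of $J$, the vector $N$ has at least $J$ positive entries, so all these values occur. When $N(S)=z_i$, equality on the left forces the clusters in $S$ to contain exactly the $i$ heaviest classes.

Thus each fused class lies wholly in one cluster, and different classes lie in different clusters. Number the clusters so that class $i$ lies in cluster $i$.

Let $g=U-Y$. We claim that
$$g_i>g_r\qquad\text{whenever }i\le J\text{ and }r>i.\tag{7}$$
In each fused block, move a small mass $\delta$ of class $i$ from cluster $i$ to cluster $r$. Complete the move as follows.

- If $r\le J$, move mass $\delta$ of class $r$ from cluster $r$ to cluster $i$ in each fused block.
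- If $r>J$ and $Y_r>0$, move mass $(k-1)\delta$ of block $k$ from cluster $r$ to cluster $i$.
- If $r>J$ and $Y_r=0$, do nothing more.

The first two cases preserve $t$, and in the third $R$ does not increase by (1). In each case the new assignment is fused, and $g$ changes by $\tau(e_r-e_i)$ for some $\tau>0$. Minimality gives $2\tau(g_r-g_i)+2\tau^2\le0$, which proves (7). Number the remaining clusters so that $g_1\ge\dots\ge g_k$.

**Step 3: displacement has a linear cost.** Let $x'$ be a fused assignment near $x$, with vectors $N',U',Y'$. Let
$$f=\sum_{i\le J}\pi_i\big(1-(x'_{1i})_i\big)$$
be the displaced mass in a fused block. Define $\hat U\in\mathcal B(N')$ by $\hat U([l])=\Lambda(N'([l]))$ for all $l$, and put $D_l=\hat U([l])-U'([l])$.

By (6), $D_l\ge0$. We also have $U([l])=\Lambda(N([l]))$, and both $N'-N$ and $U'-U$ are $O(f)$. Hence $\|\hat U-U'\|=O(f)$.

Fix $l\le J$. Let $f^{\rm in}_l$ be the mass of classes greater than $l$ placed in clusters $[l]$. Let $f^{\rm out}_l$ be the mass of classes at most $l$ placed outside them. With $c_0=\varepsilon\min_i\pi_i$, equation (5) gives
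$$U'([l])\le\Lambda(z_l)+\big(\Lambda'(z_l)-c_0\big)f^{\rm in}_l-\big(\Lambda'(z_l)+c_0\big)f^{\rm out}_l.$$
Since $\Lambda$ is quadratic,
$$\hat U([l])=\Lambda(z_l)+\Lambda'(z_l)\big(f^{\rm in}_l-f^{\rm out}_l\big)-\varepsilon\big(f^{\rm in}_l-f^{\rm out}_l\big)^2.$$
Therefore $D_l\ge c_0(f^{\rm in}_l+f^{\rm out}_l)-\varepsilon f^2$.

Mass of class $i$ placed in a cluster $r\ne i$ is counted at $l=\min(i,r)$. There $g_l>g_{l+1}$ by (7). Summation by parts gives a constant $c_1>0$ such that, for small $f$,
$$\langle g,\hat U-U'\rangle=\sum_{l<k}(g_l-g_{l+1})D_l\ge c_1f.$$
As $x'\to x$ we have $U'-Y'\to g$. So, in a small enough neighborhood of $x$,
$$\|\hat U-Y'\|^2-\|U'-Y'\|^2\ge2\langle U'-Y',\hat U-U'\rangle\ge c_1f.$$
Replacing $U'$ by $\hat U$ does not change the argument of $R$. Consequently
$$\ell_R(x')\ge F(N',\hat U,Y')+\kappa c_1f\ge F^*+\kappa c_1f.\tag{8}$$

**Step 4: separation has a quadratic benefit.** Let $x''$ be any assignment near $x$. Let $x'$ be the fused assignment obtained by averaging $x''$ over the first $k-1$ blocks, and define $f$ from $x'$ as above. Averaging preserves $t$ and $s$, so (2) gives
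$$\ell_R(x'')=\ell_R(x')-\frac\gamma k\sum_{a<k}\|X''_a-U'\|^2.$$
The displaced masses of these blocks are nonnegative and average to $f$, so each is at most $(k-1)f$. The last sum is thus $O(f^2)$. By (8),
$$\ell_R(x'')\ge F^*+\tfrac12\kappa c_1f$$
in a neighborhood of $x$. Hence $x$ is a local minimum. Moreover, $\ell_R(x'')=F^*$ forces $f=0$, in which case $x''$ is fused and belongs to $\mathcal S$.

These neighborhoods cover the compact set $\mathcal S$. For small $\delta$, their union contains the closed $\delta$-neighborhood of $\mathcal S$, and that neighborhood contains no planted assignment. On its compact boundary the lower semicontinuous function $\ell_R$ exceeds $F^*$, and so does its minimum there. The depth is therefore positive. ∎

In Theorem 4 the model depends on $R$, and we give no lower bound on the depth. With sufficiently uneven degrees, one model and one explicit depth serve for all penalties minimized at equal sizes. The light nodes fill the spare clusters while the heavy nodes stay merged.

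**Theorem 5.** *Consider the symmetric model. Let $2\le q\le k-1$ and $\zeta=1-q/k$. Suppose that, in each of the first $q$ blocks, the lightest $(1-1/q)$-fraction of nodes carries at most a fraction $\eta<\zeta/(4q)$ of the volume. Then one set $\mathcal U$ is a trap of depth at least*
$$\frac{\gamma\zeta}{2k}\,(\zeta-4q\eta)$$
*for every lower semicontinuous $R$ with $R(\mathbf 1)=\min R<\infty$. Throughout $\mathcal U$, a single cluster holds more than a fraction $1-\zeta/2$ of the volume of each of these $q$ blocks.*

*Proof.* Let $X^\circ$ send blocks $1,\dots,q$ to cluster 1, and each block $a>q$ to cluster $a$. Call these clusters the homes of the blocks. Let $u_a$ be the volume of block $a$ outside its home, and set $\mathcal U=\{x:\max_au_a<\zeta/2\}$. Since $\zeta<1$, the closure of $\mathcal U$ contains no planted assignment.

For $H=X-X^\circ$, equation (2) gives
$$Q(X)-Q(X^\circ)=\frac{2\gamma}k\sum_{a,r}\Big(X^\circ_{ar}-\frac{s^\circ_r}k\Big)H_{ar}+Q(H),\qquad0\le Q(H)\le\frac{2\gamma}k\sum_au_a^2.$$
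In each row, the coefficient $X^\circ_{ar}-s^\circ_r/k$ at home exceeds every other coefficient by at least $\zeta$. Therefore
$$Q(X)\le Q(X^\circ)-\frac{2\gamma}k\sum_au_a(\zeta-u_a).$$
On $\partial\mathcal U$ this is at most $Q(X^\circ)-\gamma\zeta^2/(2k)$.

Now keep the heaviest $1/q$ of each of the first $q$ blocks at home, and spread the rest evenly over clusters $2,\dots,q$. Leave the other blocks at home. This assignment lies in $\mathcal U$ and has $t=\mathbf 1$. The coefficient gap for all the moved volume is exactly $\zeta$, so its modularity is at least $Q(X^\circ)-2\gamma q\zeta\eta/k$. It also minimizes $R$. Subtracting the two bounds gives the depth. ∎

For example, take $k=16$ and $q=2$. It is enough that the lighter half of the nodes in two of the blocks carries less than $7/64$ of the block's volume.

### 4.3 Volume regularization

Both constructions exploit a mismatch: modularity weighs nodes by degree, while the penalty counts them. The volume loss has no such mismatch. Theorem 2 already gives its exact threshold in the symmetric model, for arbitrary degree parameters. A constant weight handles the non-symmetric models too.

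**Theorem 6.** *If $\rho\ge7$, then $\ell^{\rm vol}_\rho$ has no spurious local minimum in any model of Section 3.2, for any $k$.*

*Proof.* Suppose $X$ is a spurious local minimum. Put
$$p=\frac{\rho\sqrt k}{2\|s\|},\qquad Z_{ar}=\frac1k\sum_{a'\ne a}w_{aa'}(X_{ar}-X_{a'r}).$$
The derivative of the loss in $X_{ar}$ is $-\frac2k(Z_{ar}-ps_r)$. So block $a$ uses only clusters that maximize $Z_{ar}-ps_r$.

Let $r_0$ be a cluster of least volume. Since $0<w_{aa'}\le1$ and $s_{r_0}\le1$, every pair with $X_{ar}>0$ satisfies
$$p(s_r-s_{\min})\le Z_{ar}-Z_{ar_0}\le\frac1k\sum_{a'\ne a}(X_{ar}+X_{a'r_0})\le\frac{(k-1)X_{ar}+1}k.\tag{9}$$
The right side is at most 1, so $s_{\max}\le1+1/p$. From $\|s\|^2\le ks_{\max}$ we get $p^2+p\ge\rho^2/4>12$, and hence $p>3$.

Apply (9) to the pair from Lemma 1:
$$p(s_r-1)+p(1-s_{\min})\le(s_r-1)+1/k.$$
This gives $1-s_{\min}<1/(3k)$. Consequently
$$c:=\sum_r(1-s_r)_+=\sum_r(s_r-1)_+<\tfrac13,$$
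and the sum of $s_r-1$ over any set of clusters lies in $[-c,c]$.

Delete a block $a$ from the support forest. Its neighbors $r$ then lie in disjoint trees $T_r$. Counting the volume in $T_r$ gives $X_{ar}=n_r+d_r$. Here $n_r$ is the number of clusters minus the number of blocks in $T_r$, and $d_r$ is the sum of $s_{r'}-1$ over the clusters $r'$ of $T_r$.

Since $|d_r|\le c$, each $n_r$ is 0 or 1. Since $|\sum_rd_r|\le c$ and $\sum_rX_{ar}=1$, exactly one $n_r$ is 1. So every block has a home cluster where its entry is at least $1-c$, and its other entries are at most $c$. The homes are distinct because $s_{\max}\le1+c<2(1-c)$.

Let $r$ be a cluster of largest volume. As $s_r>1$, it contains part of a block $a$ whose home $r'$ is different. For every $a'\ne a$,
$$(X_{ar'}-X_{a'r'})-(X_{ar}-X_{a'r})\ge1-3c>0.$$
Thus $Z_{ar'}>Z_{ar}$, while $s_{r'}\le s_r$. Block $a$ therefore cannot use cluster $r$, a contradiction. ∎

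We have not optimized the constant 7. By Theorem 2, no constant below $\sqrt2$ works for all $k$.

## 5 Sampled Graphs

For a soft assignment $C$, let $x(C)\in\mathcal X$ record the average row in each class. In this section $\mathcal L_n$ is either the size loss with a finite continuous $R$, or the volume loss. We write $\ell$ for its population version.

**Proposition 7.** *In every model of Section 3.2, $\sup_C|\mathcal L_n(C)-\ell(x(C))|\to0$ in probability. Moreover, each of the following holds with probability tending to one.*

*(a) Let $\mathcal U$ be a fixed trap of depth $h$. Then $\mathcal L_n$ has a local minimum with $x(C)\in\mathcal U$, both among soft assignments and among hard assignments under single-node moves. Suppose a continuous path starts with $x(C)\in\mathcal U$ and $\ell(x(C))\le\inf_{\mathcal U}\ell+h/2$. To leave $\mathcal U$, it must raise $\mathcal L_n$ by at least $h/3$.*

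*(b) Suppose $\ell$ has no spurious local minimum, and fix $\eta>0$. Then every $C$ is joined to a planted labeling by a continuous path on which $\mathcal L_n\le\mathcal L_n(C)+\eta$.*

*Proof.* Condition on the classes, and let $\bar A$ be the conditional mean of $A$. For $u,v\in\{0,1\}^n$, the quantity $u^\top(A-\bar A)v$ is a sum of independent centered terms bounded by 2, with total variance $O(n\lambda_n)$. By Bernstein's inequality and a union bound, all $4^n$ of these quantities are $O(n\sqrt{\lambda_n})$ with high probability. Bilinearity extends the bound to $u,v\in[0,1]^n$.

The class frequencies also converge. So, uniformly in $C$, each column $C_{\cdot r}$ satisfies
$$\frac{C_{\cdot r}^\top AC_{\cdot r}}{n\lambda_n}=\frac1{k^2}\sum_{a,a'}P_{aa'}X_{ar}X_{a'r}+o(1),\qquad\frac{\mathbf d^\top C_{\cdot r}}{n\lambda_n}=\frac{s_r}k+o(1),\qquad\frac{\mathbf 1^\top C_{\cdot r}}n=\frac{t_r}k+o(1),$$
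and $2m=(1+o(1))n\lambda_n$. Sampled modularity is therefore
$$\frac1{k^2}\sum_{a,a'}(P_{aa'}-1)\langle X_a,X_{a'}\rangle+o(1)=Q(X)+o(1).$$
Uniform continuity of the penalty proves the first claim.

For (a), minimize $\mathcal L_n$ subject to $x(C)\in\overline{\mathcal U}$. A minimizer has $\ell(x(C))\le\inf_{\mathcal U}\ell+o(1)$. This also holds among hard assignments, because they approximate every $x$ within $O(1/n)$. By uniform continuity of $\ell$, the point $x(C)$ stays a fixed distance from $\partial\mathcal U$. A single-node move changes it by $O(1/n)$, so the minimizer is a local minimum in either sense. A path that leaves $\mathcal U$ crosses its boundary, where $\mathcal L_n$ exceeds the starting value by at least $h/2-o(1)$.

For (b), let $\mathcal V$ be the component containing $x(C)$ of the relatively open set $\{\ell<\ell(x(C))+\eta/2\}$. It is path connected, and $\ell$ equals $\ell(x(C))+\eta/2$ on its boundary. The minimum of $\ell$ on $\overline{\mathcal V}$ is thus attained in $\mathcal V$. It is a local minimum, hence planted.

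First move each row of $C$ linearly to its class average, which keeps $x(C)$ fixed. Then follow a path in $\mathcal V$ to the planted point, keeping rows constant on classes. Along the whole path, $\mathcal L_n\le\mathcal L_n(C)+\eta/2+o(1)$. ∎

Theorem 4 and part (a) show that the DMoN consistency theorem cannot be extended to local minimizers, for any $k\ge3$ and any weight. The barrier does not depend on the architecture. Gradient flow on the weights of any network moves the output continuously without raising the loss, so it cannot leave a trap from the starting points in (a).

Part (b) excludes barriers of constant height, but not shallow local minima created by sampling noise. Neither part says how often a standard initialization reaches a trap, or what dropout does.

## 6 Conclusion

With equal degrees in the symmetric model, collapse regularization removes every spurious population minimum exactly when its weight reaches $\gamma\rho_k$. Once degrees may vary, an admissible size penalty still prevents all $k$ communities from being treated identically. For $k\ge3$, however, no such penalty prevents this for $k-1$ of them in every model, however small the permitted variation. Replacing $C^\top\mathbf 1/n$ by $C^\top\mathbf d/2m$, with a large enough constant weight, removes the obstruction when communities have equal sizes and volumes. The best universal weight, which lies in $[\sqrt2,7]$, and the case of unequal community volumes remain open.

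## References

- S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Prałat, F. Skerman, and Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911, 2026.
- P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 2009.
- Z. Boyd, E. Bae, X.-C. Tai, and A. L. Bertozzi. Simplified energy landscape for modularity using total variation. arXiv:1707.09285, 2017.
- A. Coja-Oghlan, L. Krieg, J. C. Lawnik, and O. Scheftelowitsch. Bad local minima exist in the stochastic block model. arXiv:2407.17851, 2024.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- B. H. Good, Y.-A. de Montjoye, and A. Clauset. Performance of modularity maximization in practical contexts. *Physical Review E*, 2010.
- J. Reichardt and S. Bornholdt. Statistical mechanics of community detection. *Physical Review E*, 2006.
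- P. Sarkar, Y. X. R. Wang, and S. S. Mukherjee. When random initializations help: a study of variational inference for community detection. arXiv:1905.06661, 2019.
- J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.
- F. N. Silva, S. Aref, V. Traag, and S. Fortunato. Heuristic and exact modularity optimization with size-constrained communities. arXiv:2605.25248, 2026.
- A. Tsitsulin, J. Palowitch, B. Perozzi, and E. Müller. Graph clustering with graph neural networks. *JMLR*, 24, 2023. arXiv:2006.16904.
- Y. Zhao, E. Levina, and J. Zhu. Consistency of community detection in networks under degree-corrected stochastic block models. *The Annals of Statistics*, 2012.
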